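# Supporting cones, boundary area and short feasible paths for compact normally independent sets in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normal independence, a substitute for convexity in sufficient conditions for global Pareto maximality, requires that no limiting normal ray of a set return to it. We show that compact sets with this property in Euclidean $\mathbb R^3$ share three quantitative features of convex sets, with absolute constants. Every boundary point is locally Pareto maximal for a circular cone of fixed aperture, the boundary has area at most $Cr^2$ in every ball of radius $r$, and any two points $x,u$ are joined in the set by a path of length at most $C|x-u|$. The first assertion fails in every dimension $n\ge4$.

*2020 Mathematics Subject Classification.* 49J52, 52A30, 28A75, 90C29.

*Key words and phrases.* Normal independence, limiting normal cone, Pareto efficiency, exterior cones, quasiconvex sets, increasing chords.

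## 1. Introduction

This paper deals with the geometry of the constraint sets admitted by the sufficient optimality conditions of Bao and Mordukhovich [1, 2]. Their conditions for the multiobjective problem
$$\Theta\text{-maximize } F(x)\quad\text{subject to } x\in\Omega$$
do not require $\Omega$ to be convex. They require the *normal independence* property [2, Definition 3.1], which for the Euclidean norm reads
$$x-u\notin N(u;\Omega)\quad\text{for all distinct } x,u\in\Omega. \tag{1.1}$$
Here $N$ is the limiting normal cone. Thus a normal ray never comes back to the set.

We ask how much of the *quantitative* geometry of convex sets follows from (1.1). A convex set has a supporting half-space at each boundary point, its boundary has controlled area, and its points are joined by segments. Condition (1.1) contains no constant. It keeps only a ray free, and the distance to a feasible point may decrease arbitrarily slowly along feasible directions. Nevertheless, we prove that there are absolute constants $\alpha,C>0$ such that every compact set $\Omega\subset\mathbb R^3$ satisfying (1.1) has the following properties.

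- **Supporting cones.** Every boundary point is a local Pareto maximal point of $\Omega$ for some circular ordering cone of half-angle $\alpha$ (Theorem 3.3).
- **Boundary area.** The boundary has area at most $Cr^2$ in every ball of radius $r$, and a Steiner-type volume estimate holds (Theorem 4.4).
- **Feasible paths.** Any $x,u\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-u|$ (Theorem 5.2).

No smoothness is assumed, and $\Omega$ may consist of pieces of different dimensions. For $n\ge4$, no $\alpha>0$ makes the first assertion true in $\mathbb R^n$ (Example 3.4). We do not decide the other two assertions for $n\ge4$.

The closest earlier results concern arcs and planar polygons. For arcs, (1.1) is essentially the increasing chord property. Larman and McMullen [9] bounded the length of such arcs in the plane, Rote [15] found the sharp constant $2\pi/3$, and Dumitrescu and Lángi [6] gave explicit bounds in $\mathbb R^n$. See [4, 10] for the related self-contracted curves. Planar polygons that avoid their normal rays appear in computational geometry as greedily routable regions [14, 17] and self-approaching polygons [3], and they admit paths of bounded stretch. We know of no corresponding bounds for surfaces or solids. Semmes [16] constructs short paths in manifolds, but he assumes a volume bound, which here is the main thing to be proved.

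Our main device is that two normal rays issuing from one exterior point form a curve that no loop in $\Omega$ can link. Section 2 establishes this. Section 3 deduces that $\Omega$ cannot nearly surround an exterior point on five separated scales, which gives the supporting cones. Sections 4 and 5 treat area and paths, and Section 6 lists open questions.

## 2. Tools of variational analysis and topology

We write $B(x,r)$ and $U(x,r)$ for closed and open Euclidean balls. The *regular normal cone* $\widehat N(u;\Omega)$ consists of the vectors $v$ with
$$\limsup_{\Omega\ni x\to u}\frac{\langle v,x-u\rangle}{|x-u|}\le0 .$$
The *limiting normal cone* $N(u;\Omega)$ consists of the limits of regular normals at points tending to $u$; see [13]. If $u$ is a local minimizer of $|\cdot-x|$ on $\Omega$, then $x-u\in\widehat N(u;\Omega)$.

Except in Example 3.4 and Remark 5.4, we impose the following *standing assumption*.

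**(H)** $\Omega\subset\mathbb R^3$ is nonempty, compact, and satisfies (1.1).

The letter $C$ denotes absolute constants that may change from line to line. Put $d(x):=\operatorname{dist}(x,\Omega)$.

If $z\notin\Omega$ and $p$ is a nearest point of $\Omega$ to $z$, we call $v=(z-p)/|z-p|$ an *escape direction* at $z$. By (1.1), the ray $z+\mathbb R_+v$ misses $\Omega$. In particular, $\mathbb R^3\setminus\Omega$ is connected. Moreover,
$$d(z+\xi)\le|z+\xi-p|=d(z)+\langle v,\xi\rangle+o(|\xi|). \tag{2.1}$$

Fix $y\notin\Omega$. For $0<R\le\infty$, let $G_R$ be the component of $U(y,R)\setminus\Omega$ containing $y$, and let
$$F_R:=U(y,R)\setminus G_R$$
be the *filled set*. The boundary of $G_R$ in $U(y,R)$ lies in $\Omega$. Also $F_\infty=\Omega$, and $F_R\cap U(y,\rho)\subset F_\rho$ for $\rho<R$.

**Lemma 2.1 (connected slices).** *Let $x\in F_R$ and $U(x,r)\subset U(y,R)$. Then $F_R\cap B(x,s)$ is connected for $s<r$, and $F_R\cap U(x,r)$ is path connected.*

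*Proof.* Suppose that $F_R\cap B(x,s)$ has a nonempty relatively clopen subset missing $x$. Let $u$ be a point of this subset nearest to $x$. Then $u$ locally minimizes $|\cdot-x|$ on $F_R$, so the points of the segment $(u,x]$ near $u$ lie in $G_R$. Hence $u\in\Omega$ and $x-u\in\widehat N(u;\Omega)$. By (1.1), the segment $(u,x]$ misses $\Omega$, and so it lies in $G_R$. This contradicts $x\in F_R$.

Consequently $F_R$ is locally connected. It is also locally compact, so its connected open subsets are path connected [8, §50]. □

**Lemma 2.2 (continuous arguments).** *Every continuous map $g:\Omega\to S^1$ has the form $e^{i\theta}$ with $\theta:\Omega\to\mathbb R$ continuous.*

*Proof.* Call a subset of $\Omega$ *trivial* if $g$ has a continuous argument on it. A compact trivial set has a trivial neighborhood. Suppose that $\Omega$ is not trivial. The function
$$r(x):=\sup\{r\mid \Omega\cap U(x,r)\text{ is trivial}\}$$
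is then positive, finite and $1$-Lipschitz on $\Omega$. Let $x$ minimize it, and put $r=r(x)$ and $U=\Omega\cap U(x,r)$.

By Lemma 2.1, $U$ is an increasing union of connected open trivial sets, so it carries an argument $\theta$. Its closure is $\Omega\cap B(x,r)$ by (1.1), and this set is not trivial. Hence $\theta$ has no finite limit at some $u\in\Omega$ with $|u-x|=r$.

Since $u-x\notin\widehat N(x;\Omega)$, there are $c>0$ and points $x'\in\Omega\setminus\{x\}$ arbitrarily close to $x$ with
$$\langle x'-x,u-x\rangle\ge2c|x'-x|. \tag{2.2}$$
Since $x-u\notin N(u;\Omega)$, we can choose $0<\rho<\min\{c,r\}$ such that
$$\tfrac12(x+z)-w\notin\widehat N(w;\Omega)\quad\text{for all } z,w\in\Omega\cap B(u,\rho). \tag{2.3}$$
Decreasing $\rho$, we may assume that $\Omega\cap B(u,\rho)$ carries an argument $\theta_0$.

For $z\in U\cap U(u,\rho/2)$, let $D_z$ be the closed ball with diameter $[x,z]$. Let $K_z\subset U$ be the component of $z$ in $\Omega\cap B(u,\rho)\cap D_z$. This component reaches the sphere $|w-u|=\rho$. Otherwise some relatively clopen set containing it misses that sphere, and a point of this set nearest to $(x+z)/2$ violates (2.3). A point $w\in K_z$ on the sphere satisfies
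$$|w-x|^2\le|z-x|^2-|w-z|^2\le r^2-\rho^2/4=:r_1^2 .$$

Choose $x'$ as in (2.2) with $s:=|x'-x|<\min\{c,r-r_1\}$. Then choose $0<\eta<\rho/2$ with $(r+\eta)^2<r^2+cs$. There are $z,z'\in U\cap B(u,\eta)$ at which $\theta-\theta_0$ takes different values. Both points belong to the connected sets
$$A=K_z\cup K_{z'}\cup(\Omega\cap B(x,r_1))\subset U\quad\text{and}\quad A'=\Omega\cap B(u,\eta).$$
Therefore $A\cup A'$ is not trivial.

Each $w\in A\cup A'$ lies in $B(x,r_1)\subset U(x',r)$ or in $B(u,\rho)\cap B(x,r+\eta)$. In the second case, (2.2) gives
$$|w-x'|^2\le(r+\eta)^2-2cs+s^2<r^2 .$$
So $A\cup A'\subset\Omega\cap U(x',r)$, which is trivial because $r(x')\ge r$. This is a contradiction. □

**Lemma 2.3 (unlinking).** *Let $\Gamma$ be a closed polygon disjoint from $\Omega\cup F_R$. If every point $x$ of a loop satisfies*
$$4\operatorname{dist}(x,F_R)<\beta(x):=\min\{\operatorname{dist}(x,\Gamma),\,R-|x-y|\},$$
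*then the loop has linking number zero with $\Gamma$.*

*Proof.* Take a map $g:\mathbb R^3\setminus\Gamma\to S^1$ whose degree on each loop is its linking number with $\Gamma$. By Lemma 2.2 and Tietze's theorem, $g=e^{i\theta}$ on $\Omega$ for a continuous $\theta:\mathbb R^3\to\mathbb R$. The map equal to $g$ on $F_R$ and to $e^{i\theta}$ on $G_R$ is continuous on the convex set $U(y,R)$, so it has a continuous argument. Hence loops in $F_R$ do not link $\Gamma$.

Subdivide the given loop by points $x_i$ into arcs of diameter at most $\tau$, where $8\tau<\beta$ on the loop. Choose $p_i\in F_R$ with $|p_i-x_i|<\beta(x_i)/4$. Lemma 2.1 joins $p_i$ to $p_{i+1}$ in $F_R$ inside
$$U(p_i,\beta(x_i)/2+2\tau)\subset U(x_i,\beta(x_i)).$$
The last ball misses $\Gamma$ and contains the $i$th arc. Thus the loop is homotopic in $\mathbb R^3\setminus\Gamma$ to a loop in $F_R$. □

**Corollary 2.4 (holes are wide).** *Let $W$ be a bounded relatively open subset of a plane or sphere $\Pi$. Let $\Gamma$ be a closed polygon that misses $\Omega$ and meets $\operatorname{cl}W$ exactly once, crossing $\Pi$ at a point of $W$. Then $4d(x)\ge\operatorname{dist}(x,\Gamma)$ at some relative boundary point $x$ of $W$.*

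*Proof.* Otherwise $4d<\operatorname{dist}(\cdot,\Gamma)$ near that boundary. Choose a compact smooth region in $W$ that contains the crossing point in its interior and whose boundary loops satisfy this inequality. Their linking numbers with $\Gamma$ add up to $\pm1$. This contradicts Lemma 2.3 with $R=\infty$. □

## 3. Supporting cones for normally independent sets

Place the exterior point $y$ at the origin. We call a *shell* $[a,b]$, where $0<a\le b$, *$\varepsilon$-dark* for a set $F$ if every unit vector is at distance less than $\varepsilon$ from $x/|x|$ for some $x\in F$ with $a\le|x|\le b$. Shells $[a_i,b_i]$ are *$\varepsilon$-separated* if $2b_i\le\varepsilon a_{i+1}$ for all $i$.

**Lemma 3.1 (bypassing a sector).** *Let $0<\mu<1$ and $0<\varepsilon\le\mu^2/24$. Let the shells $[a,b],[a',b']$ be $\varepsilon$-separated and $\varepsilon$-dark for $F_R$, with $2b'\le R$. Let $\Sigma=\mathbb R_+v_1+\mathbb R_+v_2$, where $v_1,v_2$ are unit vectors with $|v_1+v_2|\ge\mu$. Then any two points of*
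$$\{x\in F_R\mid a/2\le|x|\le2b,\ \operatorname{dist}(x,\Sigma)\ge\mu|x|\}$$
*are joined by a path in $F_R$ that misses $\Sigma+B(0,\varepsilon a)$.*

*Proof.* Put $h=-(v_1+v_2)/|v_1+v_2|$, so that $\langle h,v_i\rangle\le-\mu/2$. Fix $q\in F_R$ in the first shell with direction within $\varepsilon$ of $h$. It suffices to join each $x$ in the displayed set to $q$.

Take a unit vector $\nu$ in the polar cone of $\Sigma$ with $\langle\nu,x\rangle=\operatorname{dist}(x,\Sigma)$. Then $\langle\nu,h\rangle\ge0$. The normalization $w$ of $\nu+\mu h/2$ satisfies
$$\langle w,x\rangle\ge\mu|x|/3,\qquad\langle w,h\rangle\ge\mu/3,\qquad\langle w,v_i\rangle\le-\mu^2/6 .$$
Choose $x^*\in F_R$ in the second shell with direction $w^*$ within $\varepsilon$ of $w$. Then $\langle w^*,v_i\rangle\le0$, so the ball $U(x^*,|x^*|-\varepsilon a)\subset U(0,R)$ misses $\Sigma+B(0,\varepsilon a)$.

For $\xi\in\{x,q\}$ we have $\langle w^*,\xi\rangle\ge\mu|\xi|/4$ and $a/2\le|\xi|\le\varepsilon|x^*|$. Hence
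$$|x^*-\xi|\le|x^*|-\langle w^*,\xi\rangle+\frac{|\xi|^2}{2|x^*|}<|x^*|-\varepsilon a .$$
The ball thus contains $x$ and $q$, and Lemma 2.1 supplies the path. □

The following result is the core of the paper.

**Theorem 3.2 (at most four dark shells).** *There is an absolute constant $\varepsilon>0$ with the following property. Under (H), for any $y\notin\Omega$ and $0<R\le\infty$, there are no five $\varepsilon$-separated shells $[a_i,b_i]$ about $y$, with $2b_5\le R$, that are all $\varepsilon$-dark for $F_R$.*

*Proof.* For unit vectors with $|\det(v_1,v_2,v_3)|\ge\sqrt3/40$, let $h$ be the normalization of $v_1+v_2+v_3$, and let $\Sigma_{ij}=\mathbb R_+v_i+\mathbb R_+v_j$ for $i\ne j$. By compactness there is an absolute $\mu\in(0,1/4]$ such that always
$$|v_i+v_j|\ge\mu\quad\text{and}\quad\operatorname{dist}(\pm h,\Sigma_{ij})\ge2\mu .$$
Put $\varepsilon=\mu^2/24$, and suppose that five such shells exist. We construct three independent escape directions and then reach a contradiction.

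**Step 1: two directions.** Let $v_1$ be an escape direction at $0$. Choose a point of $F_R$ in the first shell, of norm $s$ say, within $\varepsilon s$ of $sv_1\in G_R$. The segment between these two points meets $\Omega$, so $d(sv_1)<\varepsilon s$.

Consequently $d(tv_1)+|t-s|/2$ attains its minimum over $[s/2,3s/2]$ at an interior point $t_0$. Put $z=t_0v_1$, and let $v_2$ be an escape direction at $z$. By (2.1),
$$|\langle v_1,v_2\rangle|\le1/2 .$$
Both rays $z+\mathbb R_+v_i$ miss $\Omega$, and $|z|\le\varepsilon a_2$.

**Step 2: a third direction.** Let $e$ be a unit vector orthogonal to $v_1,v_2$, and put $\rho=2b_3$. The second and third shells are dark for $F_\rho$. Choose $p\in F_\rho$ in the second shell with direction within $\varepsilon$ of the bisector of $v_1,v_2$. Put
$$\ell=|p|,\qquad J=\{p+te\mid|t|\le\ell\}.$$
We claim that some $z'\in J\cap G_\rho$ has an escape direction $v_3$ with $|\langle v_3,e\rangle|\ge1/20$.

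Suppose not. By (2.1), $d$ is $(1/20)$-Lipschitz on each component of $J\cap G_\rho$. Since $p\notin G_\rho$, the endpoint of such a component that faces $p$ lies in $\Omega$. Therefore $\operatorname{dist}(\cdot,F_\rho)\le\ell/20$ on $J$.

Extend $J$ at its ends by segments of length at most $\ell/20$ to points $p_\pm\in F_\rho$. These points satisfy $\ell\le|p_\pm|\le2\ell$ and $|\langle p_\pm,e\rangle|\ge|p_\pm|/2$. Lemma 3.1 joins them by a path in $F_\rho$ that misses $z+\Sigma_{12}$. We obtain a loop.

Let $\Gamma$ be the boundary of the triangle with vertices $z$, $z+Mv_1$, $z+Mv_2$, where $M$ is large. It misses $\Omega\cup F_\rho$. The loop crosses the triangle exactly once, along $J$, so it links $\Gamma$. On the other hand, the bisector makes an angle of at least $\pi/6$ with each $v_i$. Hence, on the extended segment,
$$\operatorname{dist}(\cdot,\Gamma)\ge\ell/3,\qquad\rho-|\cdot|\ge\ell,\qquad\operatorname{dist}(\cdot,F_\rho)\le\ell/20 .$$
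The rest of the loop lies in $F_\rho$. This contradicts Lemma 2.3 and proves the claim.

**Step 3: the contradiction.** Now $|\det(v_1,v_2,v_3)|\ge\sqrt3/40$. Choose $p,q\in F_R$ in the fourth shell with directions within $\varepsilon$ of $h$ and $-h$. For $ij\in\{12,23,31\}$, Lemma 3.1, applied to the last two shells, gives a path $\lambda_{ij}\subset F_R$ from $p$ to $q$ that misses $\Sigma_{ij}+B(0,\rho)$.

For large $M$, put $c_1=z+Mv_1$, $c_2=z+Mv_2$ and $c_3=z'+Mv_3$. Let $\Gamma_1=[z,c_1]$ and $\Gamma_2=[z,c_2]$. Let $\Gamma_3$ be a polygonal arc from $z$ to $z'$ in $G_\rho$ followed by $[z',c_3]$. The closed polygon
$$\Gamma_{ij}=\Gamma_i+[c_i,c_j]-\Gamma_j$$
misses $\Omega\cup F_R$. The cone $S_{ij}$ over it with apex $z$ lies in the convex set $\Sigma_{ij}+B(0,\rho)$, so it misses $\lambda_{ij}$.

By Lemma 2.3, the loop $\lambda_{12}-\lambda_{ij}$ does not link $\Gamma_{ij}$. Thus $\lambda_{12}$ has intersection number zero with each of the three chains $S_{ij}$. Their sum consists of the three faces at $z$ of the tetrahedron with vertices $z,c_1,c_2,c_3$. For large $M$, the path $\lambda_{12}$ misses the fourth face, starts inside the tetrahedron and ends outside it. Its intersection number with the sum is therefore $\pm1$, a contradiction. □

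From now on $\varepsilon$ is the constant of Theorem 3.2.

**Theorem 3.3 (uniform supporting cones).** *There is an absolute $\alpha>0$ such that, under (H), each $u\in\operatorname{bd}\Omega$ admits $r>0$ and a closed circular cone $\Theta$ of half-angle $\alpha$ with*
$$\Omega\cap U(u,r)\cap(u+\Theta)=\{u\}.$$

*Proof.* Suppose that, for every $r>0$, each unit vector is at distance less than $\varepsilon/2$ from the direction of $x-u$ for some $x\in\Omega\cap U(u,r)\setminus\{u\}$. For each $r$, finitely many points $x$ suffice. Select five such finite sets on widely separated scales. Seen from a point $y\notin\Omega$ close enough to $u$, they form five $\varepsilon$-separated shells that are $\varepsilon$-dark for $F_\infty=\Omega$. This contradicts Theorem 3.2. So $\alpha=\varepsilon/3$ works. □

We close the section by showing that the restriction on the dimension cannot be removed.

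**Example 3.4 (failure in dimension four and higher).** *For every $n\ge4$ and $\alpha>0$ there is a compact set $\Omega\subset\mathbb R^n$ satisfying (1.1), with $0\in\operatorname{bd}\Omega$, such that every circular cone of half-angle $\alpha$ contains nonzero points of $\Omega$ arbitrarily close to $0$.*

Identify $\mathbb R^4$ with $\mathbb C^2$, with Hermitian product $(\cdot,\cdot)$. For a large integer $k$, put
$$a(s)=\big(\cos(\tfrac\pi4+h),\ e^{ikh^2}\sin(\tfrac\pi4+h)\big),\qquad h=h(s)=(\tfrac\pi4-\tfrac1k)\sin s .$$
The unit vectors $e^{i\theta}a(s)$ are $(\alpha/2)$-dense in $S^3$ when $k$ is large.

The two terms of $(a(s),a(s'))$ have equal moduli only if $h(s')=-h(s)$, and then both are positive. Hence $|(a(s),a(s'))|\ge m$ for some $m\in(0,1]$ and all $s,s'$.

For small $\kappa>0$, define on the closed unit disc $\mathbb D\subset\mathbb C$
$$a_z=a(\kappa\log|z|),\qquad\Phi(z)=za_z,\qquad\Phi(0)=0,\qquad\Omega=\Phi(\mathbb D).$$
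With $K=\max|a'|$ we have $|D\Phi(z)\xi-\xi a_z|\le K\kappa|\xi|$, so we may assume that $\Phi$ is $2$-Lipschitz.

Let $u=\Phi(z)\neq0$ and $x=\Phi(\zeta)$ with $\zeta\ne z$. Put $\xi=(x,a_z)-z$. Then
$$|\xi|\ge m|\zeta-z|/3 .$$
This is immediate if $|\zeta|\le|z|/2$ or $|\zeta|\ge2|z|/m$. In the remaining range it follows, for small $\kappa$, from
$$|\xi-(\zeta-z)|\le|\zeta|\,|a_\zeta-a_z|\le2K\kappa|\zeta-z|/m .$$

Since $z+\xi\in\mathbb D$, the vector $v=D\Phi(z)\xi$ is tangent to $\Omega$ at $u$. For small $\kappa$,
$$\langle x-u,v\rangle\ge|\xi|^2-2K\kappa|\xi|\,|\zeta-z|\ge|\xi|^2/2 .$$
As $|v|\le2|\xi|$, we obtain
$$\operatorname{dist}\big(x-u,\widehat N(u;\Omega)\big)\ge m|x-u|/24 .$$
The same estimate holds at $u=0$. Indeed, $e^{-2\pi/\kappa}\Omega\subset\Omega$, so $x$ itself is a contingent direction there. Passing to limits gives (1.1).

Every neighborhood of $0$ contains points of $\Omega$ in all the directions $e^{i\theta}a(s)$. This proves the assertion for $n=4$. For $n>4$, take $\Omega\times[-1,1]^{n-4}$.

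## 4. Area estimates for normally independent sets

We first show that every exterior point can be led to infinity, well away from $\Omega$, along boundedly many segments. We use the following elementary fact.

**(S)** If a connected set has diameter at most $Ks$ and $d\ge s$ on it, then any two of its points are joined by a polygonal line on which $d\ge s/2$. The number of its edges and its length divided by $s$ are bounded in terms of $K$.

To see this, cover the set by boundedly many open balls of radius $s/2$ centered on it, and follow a chain of these balls.

The next lemma provides John curves in the sense of [11]. The idea of passing from connectivity of a set to such properties of its complement goes back to metric duality [18].

**Lemma 4.1 (John curves).** *There is an absolute $c_0\in(0,1)$ such that every $y\notin\Omega$ starts a locally finite polygonal line $\sigma$, parametrized by arc length on $[0,\infty)$, with $d(\sigma(s))\ge c_0s$.*

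*Proof.* Take $y=0$. We first find paths from $0$ to arbitrarily distant points on which $d(x)\ge|x|/32$.

Let $v_1$ be an escape direction at $0$. If $d(tv_1)>t/2$ for all $t>0$, use this ray. Otherwise let $s$ be the first value with $d(sv_1)=s/2$, and put $z=sv_1$. By (2.1), an escape direction $v_2$ at $z$ satisfies $\langle v_1,v_2\rangle\le1/2$.

The rays $z+\mathbb R_+v_i$ lie on opposite sides of the plane $\Pi=z+(v_1-v_2)^\perp$. Their distance from any $x\in\Pi$ is at least $|x-z|/2$. Let $W$ be the component of $z$ in
$$\{x\in\Pi\mid d(x)>|x-z|/10\}.$$
If $W$ were bounded, closing up the two rays far away would contradict Corollary 2.4. So $W$ is unbounded. On $W$ we have $s/2\le d(x)+|x-z|<11d(x)$, whence $|x|<32d(x)$. This gives the required paths.

Now put $y_0=y$. Given $y_j$, follow such a path from $y_j$ to its first point $y_{j+1}$ at distance $64d(y_j)$. Then $d(y_{j+1})\ge2d(y_j)$, and $d\ge d(y_j)/33$ along the way. Straighten each piece by (S). The lengths of the first $j+1$ pieces add up to at most $Cd(y_j)$, which proves the lemma. □

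Keep $y=0$, fix such a curve $\sigma$, and put $d_0=d(0)$. Note that
$$|\sigma(s)|\le s\le(d_0+|\sigma(s)|)/c_0. \tag{4.1}$$
Put $c_1=\min\{c_0,\varepsilon/4\}/20$. We call an interval $I\subset[d_0,\infty)$ *passable* if there is a unit vector $w$ with the following property: for every $t\in I$, the point $tw$ is joined to $\sigma$ by a connected subset of the sphere $|x|=t$ on which $d\ge c_1t$.

**Lemma 4.2 (access to a free cone).** *Let $d_0\le R$ and $10R\le c_0b$. Suppose that $w$ is a unit vector with $(R/2)w\in G_R$ and $d(tw)\ge\varepsilon t/4$ for $R/2\le t\le b$. Then $[2R,c_0b/5]$ is passable.*

*Proof.* Fix $t$ in this interval, and let $\sigma'$ be a John curve starting at $bw$. Its points satisfy $c_0|x-bw|\le d(x)\le R+|x|$, and hence $|x|>2t$.

Form a closed polygon $\Gamma$ as follows. Come from far away along $\sigma$ to $0$, go to $(R/2)w$ inside $G_R$, continue radially to $bw$, leave along $\sigma'$, and close up far away. At all points of $\Gamma$ with $t/2\le|x|\le3t/2$ we have $d\ge10c_1t$.

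Let $W$ be the component of $tw$ in $\{x\mid|x|=t,\ d(x)>c_1t\}$. On its relative boundary, $d=c_1t$ and $\operatorname{dist}(\cdot,\Gamma)\ge9c_1t$. If $W$ missed $\sigma$, then $\Gamma$ would meet $\operatorname{cl}W$ only at $tw$, contrary to Corollary 2.4. □

**Theorem 4.3 (escape along boundedly many segments).** *There are absolute constants $m\in\mathbb N$ and $c\in(0,1)$ such that, under (H), every $y\notin\Omega$ starts a polygonal line $\pi$ with at most $m$ edges, the last being a ray, for which $d(\pi(s))\ge cs$. Here $s$ is arc length.*

*Proof.* Take $y=0$ and $\Lambda=\max\{2/\varepsilon,10/c_0\}$. Starting with $t_0=d_0$, let $t_{j+1}$ be the first number $\Lambda^kt_j$, $k\ge1$, for which $[t_j,\Lambda^kt_j]$ is not passable. Stop if there is none. We call the intervals $[t_j,t_{j+1}]$ *blocks* and first bound their number.

Fix an $(\varepsilon/2)$-net $w_1,\dots,w_N$ of the unit sphere. For an interval $I$, put
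$$K_l(I)=\big\{x\ \big|\ |x|\in I,\ \big|x/|x|-w_l\big|<\varepsilon/2\big\},\qquad\mathcal C(I)=\{l\mid K_l(I)\cap\Omega=\emptyset\}.$$
Suppose that there are $12^{N+1}$ blocks. Split their union $J$ into twelve consecutive groups $J_1,\dots,J_{12}$ with equally many blocks. If $\mathcal C(J_i)\supsetneq\mathcal C(J)$ for some $i$, replace $J$ by $J_i$ and repeat. After at most $N$ replacements, $\mathcal C(J_i)=\mathcal C(J)$ for all $i$.

Put $R=2\max J_9$. The shells $J_1,J_3,J_5,J_7,J_9$ are $\varepsilon$-separated. By Theorem 3.2, one of them, say $J_i$, is not $\varepsilon$-dark for $F_R$. Thus $K_l(J_i)\subset G_R$ for some $l$, and so $l\in\mathcal C(J)$.

It follows that $(R/2)w_l\in G_R$ and that $d(tw_l)\ge\varepsilon t/4$ for $R/2\le t\le b:=\frac12\max J$. Since $J_{11}\subset[2R,c_0b/5]$, Lemma 4.2 shows that $J_{11}$ is passable. This is impossible because $J_{11}$ contains a block.

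Each nondegenerate interval $[t_j,t_{j+1}/\Lambda]$ is passable. So are arbitrarily long intervals starting at the last $t_j$. We therefore have boundedly many passable intervals $[\alpha_j,\beta_j]$ with
$$\alpha_1\le Cd_0,\qquad\beta_j<\alpha_{j+1}\le C\beta_j ,$$
and we may assume that $\Omega\subset B(0,\beta_j/2)$ for the last one. They give radial segments on which $d(x)\ge c_1|x|$. Extend the last segment to a ray.

Two consecutive segments are connected by two spherical pieces and an arc of $\sigma$. By (4.1), this connected set has diameter at most $C\beta_j$, and $d\ge c_1\beta_j$ on it. Similarly, $0$ is connected to the first segment by a set of diameter at most $Cd_0$ on which $d\ge d_0/C$. Straightening all these connections by (S) yields $\pi$. □

The next proof is a stopping-time argument of the kind used in [5].

**Theorem 4.4 (Steiner-type and area estimates).** *There is an absolute $C$ such that, under (H), for all $a\in\mathbb R^3$ and $0<\rho\le r$,*
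$$\operatorname{vol}\{x\in B(a,r)\mid0<d(x)\le\rho\}\le C\rho r^2. \tag{4.2}$$
*Moreover, $\operatorname{bd}\Omega\cap B(a,r)$ can be covered by $C(r/\rho)^2$ balls of radius $\rho$. In particular, $\mathcal H^2(\operatorname{bd}\Omega\cap B(a,r))\le Cr^2$.*

*Proof.* Let $c,m$ be as in Theorem 4.3, and put $\kappa=c/5$. Choose a maximal set $Z\subset\mathbb R^3\setminus\Omega$ for which the balls $B(z,\kappa d(z)/3)$ are disjoint. The balls $B_z=U(z,\kappa d(z))$ cover $\mathbb R^3\setminus\Omega$, and their doubles have bounded overlap. For $z\in Z$, put
$$S_z=\big\{x\in U(z,2d(z)/c)\ \big|\ \operatorname{conv}(\{x\}\cup\operatorname{cl}B_z)\cap\Omega=\emptyset\big\}.$$
This open set contains $B_z$ and is star-shaped with respect to every point of $B_z$. Its boundary is therefore a radial Lipschitz graph with absolute constants [12, §1.1.8]. Consequently:

- $\mathcal H^2(\operatorname{bd}S_z)\le Cd(z)^2$.
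- A ball of radius $s\le Cd(z)$ centered on $\operatorname{bd}S_z$ contains boundary area at least $s^2/C$.
- The points of $S_z$ within distance $\rho$ of $\operatorname{bd}S_z$ have volume at most $C\rho\,d(z)^2$.

Call $z'\in Z$ a *child* of $z$ if $B_{z'}$ meets $\operatorname{bd}S_z$. Then $d(z')\le Cd(z)$. The first two properties and bounded overlap give
$$\sum_{z'\text{ child of }z}d(z')^2\le Cd(z)^2. \tag{4.3}$$

Let $\pi$ be a line from Theorem 4.3, and let $x$ precede $\xi\in B_z$ on one of its edges. We claim that $x\in S_z$. First, $|x-\xi|\le d(\xi)/c$, so $|x-z|<2d(z)/c$. If $|x-\xi|<d(z)/2$, the convex hull in question lies in $U(z,d(z))$. Otherwise, for $0<\lambda\le1$ and $b\in\operatorname{cl}B_z$,
$$d\big((1-\lambda)x+\lambda b\big)\ge c\lambda|x-\xi|-2\lambda\kappa d(z)>0 .$$
The claim follows.

Now let $y\in B(a,r)$ with $0<d(y)\le\rho$, and let $\pi$ start at $y$. The point $\pi(r)$ lies in $B(a,2r)$ and satisfies $cr\le d(\pi(r))\le2r$. So it belongs to some $B_z$ with $z\in Z_0$, where $Z_0$ is independent of $y$, has boundedly many elements, and satisfies $d\le Cr$.

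If $y\notin S_z$, follow $\pi$ backwards from $\pi(r)$ until it first reaches $\operatorname{bd}S_z$. By the claim, this happens on an earlier edge. The point reached lies in $B_{z'}$ for a child $z'$ of $z$, and we repeat the procedure from there.

Thus $y\in S_z$ for a descendant $z$ of $Z_0$ of generation at most $m$. Moreover, $y$ is within distance $\rho$ of $\operatorname{bd}S_z$. By (4.3), the sum of $d(z)^2$ over these descendants is at most $Cr^2$. The third property above now gives (4.2).

Finally, let $u\in\operatorname{bd}\Omega$, and take $y\notin\Omega$ with $|y-u|<\rho/8$. The ball $U(\pi(\rho/8),c\rho/8)$ lies in $U(u,\rho/2)\setminus\Omega$. Such balls are disjoint for $\rho$-separated points $u$. So (4.2), applied to $B(a,2r)$, bounds the size of a $\rho$-separated subset of $\operatorname{bd}\Omega\cap B(a,r)$ by $C(r/\rho)^2$. □

## 5. Feasible paths in normally independent sets

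To bound intrinsic distances we consider the level sets of the intrinsic distance function. The area estimate shows that few of them are large. The small ones act as bottlenecks and are arranged almost like the points of an arc with increasing chords.

Fix $x\in\Omega$ and $\rho>0$. Let $\Omega_\rho$ be the union of the closed cubes of a grid of mesh $\rho$ that meet $\Omega$. Let $f$ be the intrinsic distance from $x$ in $\Omega_\rho$, which is finite and continuous. The following lemma adapts the boxing inequality of Gustin [7] to an intrinsic metric.

**Lemma 5.1 (few large level sets).** *Let $B$ be a ball of radius $r$, and let $s>0$. The set of $t$ for which $f^{-1}(t)\cap B$ contains a connected set of diameter at least $s$ has outer measure at most $Cr^2/s$.*

*Proof.* Let $Q\supset B$ be a cube of side at most $3r$ whose faces are parallel to the grid planes but do not lie on them. Put $P=Q\cap\Omega_\rho$. Every grid cube with a face on $\operatorname{bd}\Omega_\rho$ meets $\operatorname{bd}\Omega$ if it belongs to $\Omega_\rho$. Hence
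$$\mathcal H^2(\operatorname{bd}P)\le Cr^2 .$$
This follows from Theorem 4.4 if $r\ge\rho$, and it is clear if $r<\rho$.

For $p\in P$, let $D(p,\tau)$ be the closed ball in the intrinsic metric of $P$. Let $V(\tau)$ be its volume, and put $A(\tau)=\mathcal H^2(D(p,\tau)\cap\operatorname{bd}P)$. The isoperimetric inequality and the coarea formula give
$$V^{2/3}\le V'+A\quad\text{almost everywhere}.$$

We claim that $A(\tau)\ge\tau^2/72$ for some $\tau>0$. Otherwise $(V^{1/3})'\ge1/6$ almost everywhere as long as $V^{1/3}\ge\tau/6$. The last inequality is strict for small $\tau$, because the intrinsic ball then contains an octant of the Euclidean ball. So it persists for all $\tau$, which contradicts the boundedness of $P$.

By the Vitali covering lemma, $P$ is thus covered by balls $D(p_i,5\tau_i)$ with $\sum\tau_i^2\le Cr^2$. Each has Euclidean diameter at most $10\tau_i$, and $f$ maps it into an interval $I_i$ of length $10\tau_i$. A connected subset of $f^{-1}(t)\cap B$ therefore has diameter at most
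$$\phi(t):=\sum_i10\tau_i\mathbf 1_{I_i}(t).$$
Since $\int\phi\le Cr^2$, the lemma follows. □

**Theorem 5.2 (short feasible paths).** *There is an absolute $C$ such that, under (H), any $x,u\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-u|$.*

*Proof.* Normalize $|x-u|=1$, put $\eta=1/100$, and let $\rho<\eta$. It suffices to prove that $L:=f(u)\le C$. The Arzelà–Ascoli theorem then gives the path as $\rho\to0$.

**Step 1: separating continua.** We use a classical fact [8, §57]. Suppose that every circle-valued map on a locally connected metric continuum has a continuous argument. Then every closed set separating two points has a component that separates them.

By Lemmas 2.1 and 2.2, this applies to $\Omega$. For $0<t<L$, choose a component $\Sigma_t$ of $\Omega\cap f^{-1}(t)$ that separates $x$ from $u$ in $\Omega$. Put
$$\Sigma_0=\{x\},\qquad\Sigma_L=\{u\},\qquad\delta_t=\rho+\operatorname{diam}\Sigma_t .$$
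Fix an arc from $x$ to $u$ in $\Omega\cap U(x,2)$, and let $y_t$ be its first point on $\Sigma_t$. Order the indices $t$ by the position of $y_t$ on the arc. The word "between" below refers to this order.

Let $t'$ precede $t$, and let $t$ precede $t''$. An initial part of the arc joins $x$ to $\Sigma_{t'}$ outside $\Sigma_t$. Also, the arc leaves $\Sigma_{t''}$ for the last time after it leaves $\Sigma_t$. Otherwise two parts of the arc together with $\Sigma_t$ would join $x$ to $u$ outside $\Sigma_{t''}$. Thus a final part of the arc joins $\Sigma_{t''}$ to $u$ outside $\Sigma_t$.

It follows that $\Sigma_t$ meets every connected subset of $\Omega$ containing $y_{t'}$ and $y_{t''}$. By Lemma 2.1, it meets the closed ball of radius $|y_{t'}-y_{t''}|$ about either point. In particular,
$$\max\{|y_t-y_{t'}|,\,|y_t-y_{t''}|\}\le|y_{t'}-y_{t''}|+\delta_t. \tag{5.1}$$

**Step 2: selecting bottlenecks.** First select $0$ and $L$. Call $t$ *available* if $|y_t-y_{t'}|\ge\delta_t/\eta$ for all indices $t'$ selected so far. Repeatedly select an available index whose $\delta_t$ is at most twice the infimum over the available indices.

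The selected points are $(\rho/\eta)$-separated, so the process ends. Distinct selected indices satisfy
$$\max\{\delta_t,\delta_{t'}\}\le2\eta|y_t-y_{t'}|. \tag{5.2}$$
At the end, every $y_t$ is within distance $\delta_t/\eta$ of a selected point. List the selected points in order as $p_0=x,\dots,p_K=u$, and put $\ell_i=|p_{i+1}-p_i|\ge\rho$.

**Step 3: the polygon is short.** This step is a discrete form of the width argument of [4, 10]. For $i<j<k$, put $a=|p_j-p_i|$ and $b=|p_k-p_i|$. By (5.1) and (5.2),
$$a\le2b\quad\text{and}\quad|p_j-p_k|\le b+2\eta a .$$
By the law of cosines, the unit vectors pointing from $p_i$ to the later points have pairwise inner products at least $-2\eta$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/4-2\eta>1/9$. Hence some unit vector $w_i$ has inner product at least $1/3$ with all of them.

If $w$ is a unit vector with $|w-w_i|\le1/6$, it follows that
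$$\langle w,p_k-p_i\rangle\ge\ell_i/12\quad\text{for all }k>i .$$
Group the indices $i$ by means of a fixed $(1/6)$-net of unit vectors $w$. Within one group, the intervals $(\langle w,p_i\rangle,\langle w,p_i\rangle+\ell_i/12)$ are disjoint and lie in an interval of length $4$. Thus $\sum\ell_i\le C$.

**Step 4: the remaining levels.** Let $T_i$ be the set of indices strictly between those of $p_i$ and $p_{i+1}$. For $t\in T_i$, choose $j$ with $|y_t-p_j|\le\delta_t/\eta$. If $j<i$, then (5.1) and (5.2) give
$$|y_t-p_i|\le|y_t-p_j|+2\eta|p_i-p_j|,$$
whence $|y_t-p_i|\le2|y_t-p_j|$. The case $j>i+1$ is symmetric. In all cases, $\Sigma_t$ lies in the ball of radius $3\delta_t/\eta$ about $p_i$ or $p_{i+1}$. We now split $T_i$ into three parts.

- If $\delta_t\le2\rho$, then $\Sigma_t$ lies in a fixed family of boundedly many grid cubes. These $t$ have outer measure at most $C\rho\le C\ell_i$.
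- Let $s=2^k\rho\le2\ell_i$ with $k\ge1$. By Lemma 5.1, the $t$ with $s<\delta_t\le2s$ have outer measure at most $Cs$. The sum over $k$ is at most $C\ell_i$.
- All other $t$ satisfy $\operatorname{diam}\Sigma_t>\ell_i$. By Step 1, $\Sigma_t$ meets $B(p_i,\ell_i)$, so it contains a continuum of diameter at least $\ell_i$ in $B(p_i,2\ell_i)$. Lemma 5.1 again gives the bound $C\ell_i$.

The sets $T_i$ cover $[0,L]$ except for finitely many points. Hence $L\le C\sum\ell_i\le C$. □

One consequence is an approximate sufficient condition whose error constant does not depend on the constraint set.

**Corollary 5.3 (approximate global maximality).** *Assume (H). Let $\varphi$ be $C^1$ near $\Omega$, and let $\bar x\in\Omega$ and $\gamma\ge0$. Suppose that*
$$\operatorname{dist}\big(\nabla\varphi(u),\widehat N(u;\Omega)\big)\le\gamma\quad\text{whenever }u\in\Omega\text{ and }\varphi(u)>\varphi(\bar x).$$
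*Then $\varphi(x)\le\varphi(\bar x)+C\gamma|x-\bar x|$ for all $x\in\Omega$.*

*Proof.* Parametrize the path from $\bar x$ to $x$ given by Theorem 5.2 by arc length. Its velocity is almost everywhere tangent to $\Omega$. So the derivative of $\varphi$ along it is at most $\gamma$ almost everywhere on the set where $\varphi>\varphi(\bar x)$. Integration gives the estimate. □

**Remark 5.4 (greedily routable regions in space).** Limiting normals, as opposed to regular ones, were used only in (2.3), to construct the sets $K_z$. Suppose that $\Omega\subset\mathbb R^3$ is a finite union of compact convex sets. In Lemma 2.2, take $\rho$ so small that every convex piece meeting $B(u,\rho)$ contains $u$. In each piece that meets $U\cap B(u,\rho)$, fix a point $q$ of this intersection. We can then take $K_z=[z,q]$, where $q$ is the point fixed in a piece containing $z$, and let $r_1$ be the largest of the numbers $|q-x|$.

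For such unions, $x-u\in\widehat N(u;\Omega)$ holds exactly when $u$ locally minimizes $|\cdot-x|$ on $\Omega$. Therefore Theorems 3.3, 4.4 and 5.2 hold whenever the distance to each $x\in\Omega$ has no local minimizer on $\Omega$ other than $x$. This covers the three-dimensional analogue of the greedily routable regions of [14, 17].

## 6. Concluding remarks

For compact subsets of Euclidean $\mathbb R^3$, the qualitative condition (1.1) yields uniform supporting cones, a boundary area bound and short feasible paths. Our proofs give very poor constants, and the optimal ones are unknown. Example 3.4 shows that uniform supporting cones do not exist in higher dimensions, so the method of Section 3 cannot extend there. It remains open whether the analogues of Theorems 4.4 and 5.2 hold in $\mathbb R^n$ for $n\ge4$, with constants depending only on $n$. We have also not treated unbounded sets or the general smooth norms allowed in [2].
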